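\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\EB}{\mathrm{EBIC}_{\mathrm{R}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\sq}[1]{\lVert #1\rVert_2^2}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{A Short Proof of the Consistency of EBIC-Robust in Sparse
High-Dimensional Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse high-dimensional regression, an information criterion has to rank
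the true model above a rapidly growing number of competitors. Gohain and
Jansson showed that their criterion EBIC-Robust does so with probability
tending to one, both as the noise vanishes and as the sample size grows. Their
large-sample proof, like those for the extended Bayesian information
criterion, treats overfitted and misfitted models separately and relies on
bounds for maxima of chi-squared and Gaussian variables. In this paper, we
give a proof that needs neither the two cases nor the maxima. Each candidate
is compared with the noise vector itself. One Gaussian integral then shows
that its chance of beating the true model decays geometrically in the Hamming
distance between the two supports, and the binomial theorem completes the
proof. The whole range of the tuning parameter in the original theorem is
covered, and a convergence rate is obtained along the way.
\end{abstract}

\section{Introduction}
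A basic task in regression is to decide which few of many available predictors
have generated the data. Our subject is the consistency of one rule for this
task, in the setting where the number of predictors $p$ may far exceed the
number of measurements $N$.

The measurements are assumed to follow
\begin{equation}
\by=\bA\bx+\be,\qquad \be\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}_N),
\end{equation}
with a known deterministic matrix $\bA\in\mathbb{R}^{N\times p}$ and unknown
$\bx\in\mathbb{R}^p$ and $\sigma^2>0$. The support $\T$ of $\bx$ is to be
estimated. Its cardinality $k_0\geq1$ and the nonzero entries of $\bx$ are
fixed. We write $\bu=\bA\bx$ for the noise-free response and
$\SNR=\sq{\bu}/(N\sigma^2)$ for the signal-to-noise ratio.

Chen and Chen \cite{ChenChen} introduced the extended Bayesian information
criterion (EBIC). They proved it consistent as $N\to\infty$ with
$p=\mathcal{O}(N^d)$, provided that its tuning parameter exceeds $1-1/(2d)$.
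Owrang and Jansson \cite{Owrang} observed that EBIC fails when $N$ is fixed
and $\sigma^2\to0$, and gave a criterion that is consistent in both limits but
sensitive to the scale of $\by$. Gohain and Jansson \cite{GJ} then proposed
EBIC-Robust ($\EB$), which is scale-invariant. Their main result, Theorems 1
and 2 of \cite{GJ}, is that $\EB$ is consistent in both limits, with the same
threshold $1-1/(2d)$ for large $N$. The difficulty lies in the large-$N$
theorem, where the number of competing models is unbounded.

In this paper, we prove the large-$N$ theorem from a single inequality that
holds for every candidate model, whether or not it contains $\T$. We also
include a brief proof of the high-SNR theorem, so that the whole result is
established. No lemma of \cite{GJ} and no published tail bound is used.

As for notation, $\bA_\I$ collects the columns of $\bA$ indexed by $\I$, the
matrix $\bPi_\I$ projects orthogonally onto their span, and
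$\bPi_\I^\perp=\mathbf{I}_N-\bPi_\I$. For a given support $\I$ we always put
\begin{equation*}
k=\card(\I),\quad i=\card(\I\setminus\T),\quad j=\card(\T\setminus\I).
\end{equation*}
Thus $i$ counts the false predictors, $j$ counts the missed ones, and
$k-k_0=i-j$.

\section{Background}
\subsection{EBIC-Robust}
Let $\mathcal{J}$ be the family of all supports with $1\leq k\leq K$. The
assumption in \cite{GJ} is $k_0\leq K\ll N$; our standing assumption is
$k_0\leq K\leq N-3$. Define
\begin{equation*}
\hs_\I^2=\sq{\bPi_\I^\perp\by}/N,\qquad \hs_0^2=\sq{\by}/N,
\end{equation*}
which are positive almost surely. After collecting terms, the criterion of
\cite[Eq.~(32)]{GJ} with tuning parameter $\zeta\geq0$ reads
\begin{align}
\EB(\I)&=(N-k-2)\ln\hs_\I^2+(k+2)\ln\hs_0^2+k\lambda,\label{eq:crit}\\
\lambda&=\ln(N/2\pi)+2\zeta\ln p.\nonumber
\end{align}
The selected model minimizes (\ref{eq:crit}) over $\mathcal{J}$. Counting ties
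as errors, we define the events
\begin{equation*}
\Err_\I=\{\EB(\I)\leq\EB(\T)\},\qquad
\Err=\bigcup_{\I\in\mathcal{J}\setminus\{\T\}}\Err_\I .
\end{equation*}
Consistency means $\Pr(\Err)\to0$. In other words, $\T$ must beat all other
candidates simultaneously.

\subsection{Existing Proofs}
The large-$N$ proof in \cite{GJ} follows the scheme used for EBIC in
\cite{ChenChen} and by Luo and Chen \cite{LuoChen}. For overfitted models
($j=0$), it bounds the maximum of the chi-squared variables
$\be^T(\bPi_\I-\bPi_\T)\be/\sigma^2$ at each model size and linearizes a
logarithm. For misfitted models ($j\geq1$), it expands the residual into a
bias term, a Gaussian cross term and a chi-squared term, and controls each of
them uniformly over the models.

Rossell \cite{Rossell} avoids maxima by summing bounds for individual models,
but derives separate bounds for the two classes from chi-squared and $F$
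tails. The recent analysis of Zhang, Liu and Yang \cite{ZLY}, for a criterion
that involves $\sigma^2$, distinguishes three classes. We note that
\cite{LuoChen,Rossell,ZLY} also address questions outside the scope of
\cite{GJ} and of this paper, such as growing $k_0$ or non-Gaussian noise.

Several ingredients of our argument are known. Rahnama Rad \cite{Rad} applied
the Chernoff method to pairs of supports of known size. Shen \emph{et al.}
\cite{Shen}, for $\ell_0$-constrained and penalized least squares, measured
the separation per missed predictor and summed exponential bounds over the
numbers of missed and false predictors. Comparing each candidate with the true
density, through a fractional power of the likelihood ratio, is a standard
device in minimum description length theory \cite{BarronCover}. Our
contribution is a form of this comparison that handles the logarithm in
(\ref{eq:crit}), and hence the unknown variance, for all models at once and
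without weakening the threshold on $\zeta$.

\section{Proposed Approach: One Bound for All Models}
Define
\begin{equation}
T_\I=(N-k)\ln\frac{\hs_\T^2}{\hs_\I^2},\qquad
\Lambda=\lambda+\ln\frac{\hs_0^2}{\hs_\T^2}.\label{eq:T}
\end{equation}
Here $\Lambda$ does not depend on $\I$, and $\Lambda\geq\lambda$. From
(\ref{eq:crit}),
\begin{equation}
\EB(\I)-\EB(\T)=(i-j)\Lambda-\frac{N-k-2}{N-k}\,T_\I,\label{eq:diff}
\end{equation}
an identity that is also the starting point in \cite{GJ}. It remains to bound
the upper tail of $T_\I$.

The statistic $T_\I$ involves the two projections $\bPi_\T$ and $\bPi_\I$,
which commute for nested models but not in general. We remove the first of
them by the inequality
\begin{equation}
N\hs_\T^2=\sq{\bPi_\T^\perp\be}\leq\sq{\be}.\label{eq:noise}
\end{equation}
With only one projection left, the Chernoff bound factorizes over
coordinates. The outcome, proved as Lemma~\ref{lem} in the Appendix, is
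\begin{equation}
\Pr\{T_\I\geq t\}\leq(1-\theta)^{-k/2}
\exp\Big\{-\frac{\theta}{2}\Big(t+\frac{1-\theta}{2}\,\delta_\I\Big)\Big\}
\label{eq:tail}
\end{equation}
for $0<\theta<1$ and $t\geq-(N-k)/2$, where
$\delta_\I=\sq{\bPi_\I^\perp\bu}/\sigma^2$. False predictors will be paid for
through $t$ and missed predictors through $\delta_\I$. Since the two appear in
the same exponent, and since $t$ may be negative, no cases need to be
distinguished.

\section{Consistency of EBIC-Robust}
\subsection{Identifiability of the Model}
As in \cite{GJ}, the design is assumed to obey the sparse Riesz condition
\cite{ZhangHuang}: there are constants $0<\kappa_1\leq\kappa_2<\infty$ such
that
\begin{equation}
\kappa_1N\sq{\bv}\leq\sq{\bA\bv}\leq\kappa_2N\sq{\bv}\label{eq:src}
\end{equation}
for every $\bv$ with at most $2K$ nonzero entries.\footnote{In \cite{GJ} the
condition is written as the convergence of $N^{-1}\bA_\I^T\bA_\I$ to a bounded
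positive definite matrix for all $\card(\I)\leq2K$. We do not need
convergence. Uniformity in $\I$ is used in \cite{GJ} as well, where the
constant $b_{\min}$ is a minimum over all misfitted supports of a given size.
It cannot simply be dropped: overwriting the last column of $\bA$ with a true
column leaves the limit for each fixed $\I$ unchanged as $p\to\infty$, but
makes $\T$ tie with another support.}

For $\I\in\mathcal{J}$ we have $\bPi_\I^\perp\bu=\bA\bx-\bPi_\I\bu=\bA\bv$,
where $\bv$ is supported on $\T\cup\I$ and agrees with $\bx$ on
$\T\setminus\I$. Therefore
\begin{equation}
\sq{\bPi_\I^\perp\bu}\geq bNj,\qquad b=\kappa_1\min_{n\in\T}x_n^2>0.
\label{eq:sep}
\end{equation}

\subsection{Consistency as $\sigma^2\to0$}
Here there are finitely many candidates, and it suffices to read off the
coefficient of $\ln\sigma^2$ in each score. This idea underlies the proof in
\cite{GJ} and earlier high-SNR analyses \cite{DingKay,Schmidt}. We only
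shorten it by arguing for each noise realization.

\begin{theorem}\label{thm:snr}
Let $N$, $p$ and a matrix $\bA$ obeying (\ref{eq:src}) be fixed. Then, for
every $\zeta$, $\Pr(\Err)\to0$ as $\sigma^2\to0$.
\end{theorem}

\begin{IEEEproof}
Write $\be=\sigma\bz$ with one vector
$\bz\sim\mathcal{N}(\mathbf{0},\mathbf{I}_N)$ for all $\sigma$. As
$\sigma\to0$, we have $\hs_0^2\to\sq{\bu}/N>0$. If $\T\not\subseteq\I$, then
$\hs_\I^2$ also has a positive limit, by (\ref{eq:sep}). If $\T\subseteq\I$,
then $\hs_\I^2=\sigma^2\sq{\bPi_\I^\perp\bz}/N$. Hence, almost surely,
\begin{equation*}
\frac{\EB(\I)}{\ln(1/\sigma^2)}\to
\begin{cases}
-(N-k-2),&\T\subseteq\I,\\
0,&\T\not\subseteq\I.
\end{cases}
\end{equation*}
Since $N>k_0+2$, the limit is minimized by $\T$ alone. As $\mathcal{J}$ is
finite, the indicator of $\Err$ tends to zero almost surely, and so
$\Pr(\Err)\to0$.
\end{IEEEproof}

\subsection{Consistency as $N\to\infty$}
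We now come to the main theorem. In it, $K$ may be fixed or may grow with $N$.

\begin{theorem}\label{thm:N}
Let $p=N^d$ with $d>0$, and let either the SNR or $\sigma^2$ be fixed. Suppose
that (\ref{eq:src}) holds and $k_0\leq K\leq N/2$ for all large $N$. If
$\zeta>1-1/(2d)$, then $\Pr(\Err)\to0$ as $N\to\infty$.
\end{theorem}

\begin{IEEEproof}
We have $\lambda=(1+2\zeta d)\ln N-\ln2\pi$, and the hypothesis on $\zeta$
says that $1+2\zeta d>2d$. Fix $\theta\in(0,1)$ with $\theta(1+2\zeta d)>2d$
and put $q=(1-\theta)^{-1/2}\exp(-\theta\lambda/2)$. Then
\begin{equation}
pq=\mathcal{O}\big(N^{d-\theta(1+2\zeta d)/2}\big)\to0.\label{eq:pq}
\end{equation}

Both $\sigma^2$ and the SNR are bounded, because one of them is fixed and
their product is at most $\kappa_2\sq{\bx}$. Now $\hs_0^2/\sigma^2$ has mean
$1+\SNR$, and $\hs_\T^2/\sigma^2\sim\chi^2_{N-k_0}/N$ tends to one in
probability. So $\hs_0^2/\hs_\T^2$ is bounded in probability, and the event
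$\mathcal{G}=\{\Lambda\leq2\lambda\}$ has $\Pr(\mathcal{G})\to1$.

Since $\lambda=\mathcal{O}(\ln N)$ and $\lambda\to\infty$, for all large $N$
we have
\begin{equation}
\lambda\geq1,\qquad N\geq12k_0\lambda,\qquad
(1-\theta)bN\geq8\sigma^2\lambda.\label{eq:large}
\end{equation}
Take any $\I\in\mathcal{J}$. As $N-k\geq N/2\geq6$, the quantity
$\Lambda(N-k)/(N-k-2)$ lies in $[\lambda,3\lambda]$ on $\mathcal{G}$. By
(\ref{eq:diff}), the event $\Err_\I\cap\mathcal{G}$ therefore implies
\begin{equation*}
T_\I\geq t:=(i-3j)\lambda.
\end{equation*}
The bound (\ref{eq:tail}) applies, because
$t\geq-3k_0\lambda\geq-N/4\geq-(N-k)/2$. By (\ref{eq:sep}) and
(\ref{eq:large}),
\begin{equation*}
t+\frac{1-\theta}{2}\,\delta_\I\geq(i-3j)\lambda+4j\lambda=(i+j)\lambda.
\end{equation*}
Using also $k\leq k_0+i+j$, we obtain
\begin{equation}
\boxed{\Pr(\Err_\I\cap\mathcal{G})\leq(1-\theta)^{-k_0/2}\,q^{\,i+j}.}
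\end{equation}
Exactly $\binom{p}{h}$ subsets of $\{1,\dots,p\}$ differ from $\T$ in $i+j=h$
positions. Summing over $h\geq1$ gives
\begin{equation}
\Pr(\Err)\leq\Pr(\mathcal{G}^c)+(1-\theta)^{-k_0/2}\big[(1+q)^p-1\big].
\label{eq:final}
\end{equation}
This tends to zero by (\ref{eq:pq}), since $(1+q)^p\leq\exp(pq)$.
\end{IEEEproof}

\subsection{Discussion on the Role of $\zeta$}
The threshold on $\zeta$ was needed only in (\ref{eq:pq}). Each of the $p$
positions can be wrong at a cost $q$, and the threshold is what allows $q$ to
be of smaller order than $1/p$.

The margin by which $\zeta$ exceeds the threshold also yields a rate. In
\begin{equation*}
\hs_0^2/\hs_\T^2=1+\sq{\bPi_\T\by}\big/\sq{\bPi_\T^\perp\be}
\end{equation*}
the two norms are independent. As $\mathbb{E}[1/\chi^2_m]=1/(m-2)$, this ratio
has the bounded mean $1+(N\cdot\SNR+k_0)/(N-k_0-2)$. Markov's inequality gives
$\Pr(\mathcal{G}^c)=\mathcal{O}(\exp(-\lambda))=\mathcal{O}(q)$, so the
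right-hand side of (\ref{eq:final}) is $\mathcal{O}(pq)$. Choosing $\theta$
close to one, we find that under the assumptions of Theorem~\ref{thm:N},
\begin{equation*}
\Pr(\Err)=\mathcal{O}(N^{-\epsilon})\quad\text{for every }
\epsilon<d\Big(\zeta-1+\frac{1}{2d}\Big).
\end{equation*}

\section{Conclusion}
We have reproved both consistency theorems for $\EB$. Replacing the residual
of the true model by the noise vector leaves a single projection, so that one
Gaussian integral serves every candidate. The large-$N$ theorem then follows
from one sum over the Hamming distance. The split into overfitted and
misfitted models, the two maximal inequalities, the separate treatment of the
cross term and the linearization of the logarithm are no longer needed.

\appendix[Tail Bound for $T_\I$]
\begin{lemma}\label{lem}
Let $\bA_\I$ have rank $k<N$, let $0<\theta<1$ and let $t\geq-(N-k)/2$. Then
the statistic $T_\I$ of (\ref{eq:T}) satisfies (\ref{eq:tail}).
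\end{lemma}

\begin{IEEEproof}
Put $r=\exp\{t/(N-k)\}$ and $w=1-\theta+\theta r$. By (\ref{eq:noise}), the
event $T_\I\geq t$ implies
\begin{equation*}
W:=\big(\sq{\be}-r\sq{\bPi_\I^\perp\by}\big)/\sigma^2\geq0,
\end{equation*}
so its probability is at most $\mathbb{E}[\exp(\theta W/2)]$.

Choose an orthonormal basis of $\mathbb{R}^N$ whose first $k$ vectors span the
range of $\bA_\I$, and let $z_n$ and $\mu_n$ be the coordinates of
$\be/\sigma$ and $\bu/\sigma$. The $z_n$ are independent $\mathcal{N}(0,1)$
variables, $\sum_{n>k}\mu_n^2=\delta_\I$, and
\begin{equation*}
W=\sum_{n\leq k}z_n^2+\sum_{n>k}\big[z_n^2-r(z_n+\mu_n)^2\big].
\end{equation*}
Each $n\leq k$ contributes the factor $(1-\theta)^{-1/2}$ to the expectation.
For $n>k$ we complete the square,
\begin{multline*}
(1-\theta)z^2+\theta r(z+\mu)^2\\
=w\Big(z+\frac{\theta r\mu}{w}\Big)^2+\frac{\theta(1-\theta)r}{w}\,\mu^2,
\end{multline*}
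and obtain the factor $w^{-1/2}\exp\{-\theta(1-\theta)r\mu_n^2/(2w)\}$. Hence
\begin{multline*}
\mathbb{E}[\exp(\theta W/2)]\\
=(1-\theta)^{-k/2}\,w^{-(N-k)/2}
\exp\Big\{-\frac{\theta(1-\theta)r}{2w}\,\delta_\I\Big\}.
\end{multline*}
The weighted arithmetic-geometric mean inequality gives $w\geq r^\theta$, so
$w^{-(N-k)/2}\leq\exp(-\theta t/2)$. Finally, $r\geq\exp(-1/2)>1/2$ gives
$w\leq\max(1,r)\leq2r$, so $r/w\geq1/2$. These two estimates yield
(\ref{eq:tail}).
\end{IEEEproof}

\end{document}
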